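# Ackermannian Capacity Regions in Agentic Networks with Forced Cache Replacement

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a stateful foundation-model service network, serving a request creates memory objects that change how later requests can be served. Zhang, Tang and Lan bound the capacity region of such a network by an occupation-measure linear program and prove tightness under a realization assumption. We show that, when the control set may limit retention, no program of primitive recursive size can be exact in general. Our networks have one server, one preloaded memory slot, deterministic outcomes, and at most two services per request. Each newly generated object must displace the resident one. With $O(n)$ queues, objects and actions, the capacity region for two arrival streams can be a convex polygon with more than $\mathrm{Ack}(n)$ vertices, where $\mathrm{Ack}$ is the Ackermann function. In the same network, every policy that is throughput-optimal for one Bernoulli stream without being told its rate has average backlog at least $\mathrm{Ack}(n)-1$ at a load below 92%, where backlog $n+O(1)$ is achievable. Deciding which of two objects to preload is not primitive recursive. For the penalty objective, this holds even under the realization assumption and with an arbitrarily large primitive recursive gap. With unrestricted retention, random generation and longer workflows, approximating capacity from a given initial object within any constant factor is PSPACE-hard.

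## I. Introduction

In a classical stochastic network, a linear program over the available controls describes the stabilizable arrival rates, and backpressure attains them without knowing the rates [2]–[4]. A description by stationary measures survives when service is modulated by a controlled finite Markov chain, provided that jobs leave after one service and the chain can be driven whether or not jobs are waiting [5].

Zhang, Tang and Lan [1] introduced stateful foundation-model service networks (SFMSNs), which meet neither proviso. Requests create follow-up jobs, and memory objects are generated only by serving real jobs. For finite memory and control sets, their Theorem 1 places the capacity region inside an occupation-measure region. Equality, and the throughput and penalty guarantees for their Memory-Augmented Backpressure policy, require an assumption that occupation measures can be realized with the jobs available. One might hope to replace this assumption by a sharper program that accounts for empty queues. One might also hope for a rate-oblivious policy that reaches the true boundary with moderate backlog.

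Both hopes fail for a single server with a preloaded one-object cache in which each new object evicts the old one. The resident object acts as a program location, and the queues of follow-up jobs act as counters without zero tests. Such counter programs, or Petri nets, can produce a finite but Ackermannian number $N$ of tokens [6]. A finite transient usually has no effect on capacity, so our main step is a service loop that makes $N$ permanent. The loop circulates $N$ follow-up jobs, and its exact capacity region is a polygon with more than $N$ vertices (Theorem 1).

Earlier lower bounds for queueing networks address other questions. Optimal control of closed networks is EXP-complete [7]. Stability of a *given* priority policy is undecidable [8]. High throughput, low delay and polynomial computation are incompatible in wireless scheduling under a complexity assumption [9]. For language-model agents, the stability boundary of a fixed admission rule with least-recently-used eviction is known [10], and a one-step retention problem is NP-hard [11]. We know of no earlier non-primitive-recursive bound on the description size of a capacity region or on the backlog needed for throughput optimality.

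The counter gadgets are adapted from Petri net theory. Mayr and Meyer [6] and Jančar [12] proved that comparing bounded nets is not primitive recursive. Lemma 2 uses the vector evaluation of fast-growing functions found in [13], and Lemma 3 uses Lasota's zero test [14]. Our contribution is their connection to exact stochastic capacity, which has three parts.

- **Size of the capacity region.** Under forced replacement, a network of size $O(n)$ can have a capacity polygon with more than $\mathrm{Ack}(n)$ vertices (Theorem 2). No linear, semidefinite or polynomial program of primitive recursive size describes it (Corollary 1).
- **Backlog and cost.** Under the same rule, rate-oblivious throughput optimality can force Ackermannian backlog at constant slack (Theorem 3). Choosing the better initial object is not primitive recursive, and for penalties this persists under the realization assumption (Theorem 4).
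- **Unrestricted retention.** Without forced replacement, the occupation bound can be loose by any constant factor, and detecting this is PSPACE-hard even when the occupation program has polynomial size (Theorem 5).

## II. Model

This section recalls the single-node case of [1], states the retention limit we add, and encodes counter programs as networks.

### A. Queues, Memory, and Stability

The node has finitely many queues and memory objects. In each slot the controller activates some resident objects and serves waiting jobs within a compute budget. A served job creates at most one successor and may generate objects. Both become available in the next slot. The controller retains a budget-feasible subset of the resident and generated objects.

Arrivals have conditional mean $\lambda$ and uniformly bounded conditional second moments. A policy is *strongly stable* if
$$\bar Q=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\|Q(t)\|_1<\infty .$$
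The region $\Lambda_{\rm sfm}(y^0)$ is the closure of the rate vectors that some causal policy stabilizes from initial memory $y^0$ and every finite initial queue vector.

For memory state $y$ and control $\gamma$, let $g(y,\gamma)$ be the expected vector of services minus successors, and let $J(y,\gamma)$ be the expected penalty. An *occupation measure* $x$ is a distribution on reachable pairs $(y,\gamma)$ that is stationary for the memory kernel. Here controls and reachability ignore queue contents. Write $\bar g(x)$ and $\bar J(x)$ for the averages under $x$. The outer region $\Lambda_{\rm occ}(y^0)$ consists of the $\lambda\ge0$ with $\lambda\le\bar g(x)$ for some $x$.

The *realization assumption* [1, Assumption 1] applies to each $x$ that supports $\lambda$ with positive slack. It requires constants $H_x,L_x$ such that, for every $H\ge H_x$, some causal queue-feasible rule and constants $C_{H,x},D_{H,x}$ satisfy
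$$\mathbb E\sum_{t<H}q\cdot g\ \ge\ Hq\cdot\bar g(x)-L_x\|q\|_1-C_{H,x},\qquad \mathbb E\sum_{t<H}J\ \le\ H\bar J(x)+D_{H,x}\tag{1}$$
from every initial queue vector $q$ and reachable memory state.

All our networks have compute capacity 1, memory budget 1, and objects of size 1. An action is either *memory-free*, with work 1, or tied to one object. A tied action has work 1 when its object is active and work 2 otherwise, in which case it cannot be executed. Thus at most one job is served per slot. An *admission* is the service of a job in an ingress queue. With two ingress queues, put
$$\Lambda_{\rm in}(m)=\{(\lambda_1,\lambda_2):(\lambda_1,\lambda_2,0,\dots,0)\in\Lambda_{\rm sfm}(\{m\})\}.$$

### B. Forced Replacement

**Definition 1 (Replacement network).** A network of the above form is a *replacement network* if outcomes are deterministic, every request is served at most twice, and a generated object must be retained in place of the resident one. The controller may idle, and it may discard its object in a slot that generates nothing.

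**Remark 1 (Scope of the retention limit).** Forced replacement restricts the base retention rule of [1]. It defines a finite control set, so it lies within the hypotheses of their capacity theorem. It describes a one-slot least-recently-used cache, and the deployment in [1] likewise leaves eviction to the serving engine.

Some such limit is also needed for stationarity to affect $\Lambda_{\rm occ}$. If the resident object may always be kept, then keeping it turns every pair $(y,\gamma)$ into a self-loop with the same $g$, and the stationarity constraints can be deleted. Section V treats unrestricted retention.

### C. Counter Programs as Networks

A *program* is a finite directed multigraph. Each edge is labeled $\mathrm{inc}_s(\mathsf c)$, $\mathrm{dec}(\mathsf c)$ or $\mathrm{dir}_s$, where $\mathsf c$ is a counter and $s\in\{1,2\}$. A *run* is a path along which the counters stay nonnegative.

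The network of a program has two ingress queues, a verifier queue, one queue per counter, and one object per vertex. An edge from $m$ to $m'$ becomes an action that is tied to $m$ and generates $m'$:

- $\mathrm{inc}_s(\mathsf c)$ admits a stream-$s$ request and creates a job in queue $\mathsf c$;
- $\mathrm{dec}(\mathsf c)$ serves a job of queue $\mathsf c$, which leaves;
- $\mathrm{dir}_s$ admits a stream-$s$ request, which leaves directly.

There are also three memory-free actions, which generate no object. A *cold admission* from either stream creates a verifier job, and a verifier service removes one. With forced replacement, this is a replacement network.

A *setup program* uses only $\mathrm{inc}=\mathrm{inc}_1$ and $\mathrm{dec}$. It has an output counter $\mathsf a$ and an exit vertex $h$ with no outgoing edge. For a vertex $m$, let $N(m)$ be the supremum of the final value of $\mathsf a$ over runs from $m$ to $h$ that start with zero counters.

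A *skip* is the path $\mathrm{inc}(\mathsf e);\mathrm{dec}(\mathsf e)$ for a scratch counter $\mathsf e$. The notation $\mathrm{loop}\{P\}$ attaches the block $P$ as a cycle at a fresh vertex that is entered and left by skips. A loop may therefore stop early.

## III. Exact Capacity and Description Size

This section first converts the output of a setup program into a capacity region and then makes that output Ackermannian.

### A. The Steady Block

A *move* is the three-edge path
$$\mathrm{mv}_s(\mathsf c,\mathsf c')=\mathrm{dec}(\mathsf c);\ \mathrm{inc}_s(\mathsf c');\ \mathrm{dir}_s .$$
It takes three slots and admits two stream-$s$ requests. At the exit $h$ of a setup program we attach the following *steady block*, with fresh vertices $m_{\mathsf a},m_{\mathsf b}$ and fresh counters $\mathsf b,\mathsf r,\mathsf o$. Each move has private intermediate vertices.

| Name | From and to | Label |
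|---|---|---|
| open | $h\to m_{\mathsf a}$, $h\to m_{\mathsf b}$ | $\mathrm{inc}_1(\mathsf o)$ |
| shift | $m_{\mathsf a}\to m_{\mathsf a}$ | $\mathrm{mv}_1(\mathsf a,\mathsf b)$ |
| shift | $m_{\mathsf b}\to m_{\mathsf b}$ | $\mathrm{mv}_1(\mathsf b,\mathsf a)$ |
| turn | $m_{\mathsf a}\to m_{\mathsf b}$, $m_{\mathsf b}\to m_{\mathsf a}$ | $\mathrm{mv}_2(\mathsf a,\mathsf r)$ or $\mathrm{mv}_2(\mathsf b,\mathsf r)$ |
| close | $m_{\mathsf a}\to h$, $m_{\mathsf b}\to h$ | $\mathrm{dec}(\mathsf o)$ |
| restore | $h\to h$ | $\mathrm{mv}_2(\mathsf r,\mathsf a)$ or $\mathrm{mv}_2(\mathsf r,\mathsf b)$ |

Completed moves preserve the *pool* $\mathsf a+\mathsf b+\mathsf r$. A *round* lasts from an open to the next close. Suppose the pool is at most $N$. Within a round, each turn lowers $\mathsf a+\mathsf b$ by one, and shifts change direction only at turns. A round with $k$ turns and $j$ shifts therefore satisfies
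$$0\le k\le N,\qquad 0\le j\le\sigma_k:=\sum_{l=0}^k(N-l)=\tfrac12(k+1)(2N-k).\tag{2}$$

A *batch* $(d_1,d_2;\tau)$ records admissions from each stream and slots used. A round together with $k$ restores gives
$$\beta(j,k)=(2j+1,\ 4k;\ 3j+6k+2).$$
The *cold batches* are $(1,0;2)$ and $(0,1;2)$. For $N\ge0$, let $\Pi_N$ be the convex hull of the origin and the points $d/\tau$, taken over the cold batches and all $\beta(j,k)$ satisfying (2).

The largest first coordinate in $\Pi_N$ is
$$c_N=\frac{2N+1}{3N+2}=\frac23-\frac1{9N+6},\tag{3}$$
attained at $(c_N,0)$ by $\beta(N,0)$. Indeed, $(2j+1)/(3j+6k+2)\le c_N$ rearranges to $j\le N+6k(2N+1)$, which follows from (2). Since the constraints (2) relax as $N$ grows, $\Pi_N\subsetneq\Pi_{N+1}$.

**Lemma 1 (Pathwise accounting).** *Start at a setup vertex with empty queues, and let $D(T)\in\mathbb Z_+^2$ count admissions before time $T$. Consider a sample path on which either $h$ is never reached, or no counter receives exogenous arrivals and $h$ is first reached with $\mathsf a\le N$. If $\alpha\cdot\lambda\le\alpha_0$ holds on $\Pi_N$, then*
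$$\alpha\cdot D(T)\le\alpha_0\bigl(T+\|Q(T)\|_1\bigr)+C,$$
*where $C$ depends only on $\alpha,\alpha_0,N$.*

*Proof.* Suppose $S$ admissions are made by cold or setup actions. Each creates one follow-up job. By time $T$, that job has been served by an action outside the steady block, or is still queued, or was among the at most $N$ jobs in $\mathsf a$ when $h$ was reached. Actions outside the block thus use at least $2S-\|Q(T)\|_1-N$ slots. Assign a cold batch to each of these admissions.

Assign $\beta(j,k)$ to each opened round, counting its completed shifts and turns. The total number of turns exceeds the number of restores by an amount between $0$ and $N$. At most one move and one round are unfinished. Summing over all assigned batches gives
$$D(T)=\sum d+O(N+1),\qquad \sum\tau\le T+\|Q(T)\|_1+O(N+1).$$
Every batch satisfies $\alpha\cdot d\le\alpha_0\tau$, and $\alpha_0\ge0$ because $0\in\Pi_N$. The claim follows. ∎

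**Theorem 1 (Exact capacity).** *Attach the steady block to a setup program, and let $m$ be a setup vertex with $1\le N=N(m)<\infty$. In the resulting replacement network, $\Lambda_{\rm in}(m)=\Pi_N$. This polygon has at least $N+1$ vertices.*

*Proof.* **Necessity.** Let $\lambda$ be any stabilizable vector, possibly with arrivals to non-ingress queues. Run a stabilizing policy from empty queues.

If no counter has a positive arrival rate, Lemma 1 applies almost surely by the definition of $N(m)$. Suppose instead that some counter does. After $h$ is reached, setup counters other than $\mathsf a$ are never served. The cumulative effect of services on $\mathsf o$, and on the pool, is at most one. Exogenous counter jobs then accumulate at a linear rate. Stability forces $h$ to be reached with probability zero, so Lemma 1 again applies almost surely.

Strong stability gives times $T_i\to\infty$ with $\mathbb E\|Q(T_i)\|_1/T_i\to0$. Along them, $\mathbb E D(T_i)/T_i\to(\lambda_1,\lambda_2)$. Taking expectations in Lemma 1 shows that $(\lambda_1,\lambda_2)$ satisfies every inequality valid on $\Pi_N$. This passes to the closure, so $\Lambda_{\rm in}(m)\subseteq\Pi_N$.

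**Sufficiency.** Call the network *ready* when it is at $h$ with all $N$ pool jobs in $\mathsf a$ or all in $\mathsf b$. Jobs initially present in non-ingress queues are ignored, which adds a constant to the backlog. Given enough requests, each of the following batches leads from a ready position to a ready position:

- Either cold batch.
- $\beta(\sigma_k,k)$ for $0\le k\le N$. Open at the side holding the pool. Make $k+1$ exhaustive passes of shifts, separated by turns. Close, and restore the $k$ jobs in $\mathsf r$ to the counter holding the rest.
- $\beta(0,N)$. Open, turn $N$ times, close, and restore all jobs to $\mathsf a$.

The map $\beta$ is affine. Hence each $\beta(j,k)$ allowed by (2) is a convex combination of $\beta(\sigma_k,k)$, $\beta(0,N)$ and the cold batch $\beta(0,0)$. It suffices to stabilize the dense set of points
$$\lambda=\sum_b\phi_b d_b,\qquad \phi_b\ge0,\qquad \sum_b\phi_b\tau_b=1-4\varepsilon<1,$$
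where $b$ ranges over the listed batches and the two cold weights $\phi_1,\phi_2$ are positive.

First execute a setup run with output $N$, waiting for stream-1 requests when necessary. By Cauchy–Schwarz, each slot brings such a request with conditional probability bounded away from zero. The setup time therefore has geometric tails, and the backlog accumulated during it has a finite second moment.

Next use frames of $L$ slots, and put $d^*=\sum_{b\text{ not cold}}\lfloor\phi_bL\rfloor d_b$. If the arrival vector $A$ of a frame satisfies $A\ge d^*$, reserve $d^*$ of those requests. In the next frame, use them to run $\lfloor\phi_bL\rfloor$ copies of each non-cold batch. All unreserved requests, including those left after setup, join an overflow list for their stream. Each frame serves up to $\lfloor(\phi_s+\varepsilon)L\rfloor$ requests from list $s$ by cold batches. This schedule fits in $L$ slots.

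We have $\lambda_sL-d_s^*=\phi_sL+O(1)$ as $L\to\infty$. Centered arrivals are martingale differences, so Chebyshev's inequality gives $\Pr(A\not\ge d^*\mid\text{past})=O(1/L)$. The conditional mean input to list $s$ per frame is thus $\phi_sL+O(1)$. For large fixed $L$, this is uniformly below the list's service allowance, and the input has a bounded conditional second moment. The standard quadratic drift bound makes both lists strongly stable. Reserved and follow-up jobs are bounded in number, so the network is strongly stable.

**Vertices.** Every batch satisfies $2\tau-3(d_1+d_2)=1$. The projective map
$$\lambda\mapsto\frac{\lambda}{2-3\lambda_1-3\lambda_2}$$
therefore has a positive denominator on $\Pi_N$, fixes the origin, and sends $d/\tau$ to $d$. It is injective and preserves segments, so it preserves vertices. The origin and all the points $d$ lie in the convex set
$$\{(u,v):u\le1+(v/4+1)(2N-v/4)\}.$$
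The $N+1$ points $(2\sigma_k+1,4k)$ lie on its bounding parabola, so they are extreme. ∎

### B. An Ackermannian Pool

Let $f_0(u)=u+1$ and $f_{i+1}(u)=f_i^{\,u}(u)$, where the exponent denotes iteration. Then $f_1(u)=2u$ and $f_2(u)=u2^u$. Each $f_i$ is strictly increasing, $f_i(u)\ge u$, and $f_{i+1}(u)\ge f_i(u)$ for $u\ge1$. The function $\mathrm{Ack}(n)=f_n(n)$ eventually exceeds every primitive recursive function.

The program $\mathrm{Amp}_n$ uses counters $\mathsf a,\mathsf t,\mathsf v_0,\dots,\mathsf v_n$. It performs $\mathrm{inc}(\mathsf v_n)$ and arrives at a central vertex, from which it may exit by a skip. The following blocks are cycles at that vertex, for $1\le i\le n$:
$$\begin{aligned}
B_0:\ &\mathrm{dec}(\mathsf v_0);\ \mathrm{inc}(\mathsf a),\\
B_i:\ &\mathrm{dec}(\mathsf v_i);\ \mathrm{loop}\{\mathrm{dec}(\mathsf a);\mathrm{inc}(\mathsf t);\mathrm{inc}(\mathsf v_{i-1})\};\ \mathrm{loop}\{\mathrm{dec}(\mathsf t);\mathrm{inc}(\mathsf a)\}.
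\end{aligned}$$

**Lemma 2 (Amplifier).** *If $\mathrm{Amp}_n$ starts with $\mathsf a=u$ and its other counters at zero, the largest possible final value of $\mathsf a$ is $f_n(u)$.*

*Proof.* At the central vertex, define
$$\Theta=f_n^{\mathsf v_n}\circ\cdots\circ f_0^{\mathsf v_0}(\mathsf a+\mathsf t).$$
Initially $\Theta=f_n(u)$, and always $\Theta\ge\mathsf a$. Block $B_0$ preserves $\Theta$. Block $B_i$ preserves $\mathsf a+\mathsf t$, lowers $\mathsf v_i$ by one, and raises $\mathsf v_{i-1}$ by some $k\le\mathsf a+\mathsf t$.

Let $w=f_{i-1}^{\mathsf v_{i-1}}\circ\cdots\circ f_0^{\mathsf v_0}(\mathsf a+\mathsf t)$ before $B_i$, so that $k\le w$. Inside $\Theta$, the block replaces $f_i(w)=f_{i-1}^{\,w}(w)$ by $f_{i-1}^{\,k}(w)$, which is no larger. This proves the upper bound.

For equality, always choose the least $i$ with $\mathsf v_i>0$ and run all loops to exhaustion. Then $\mathsf t=0$ between blocks and $k=w$, so $\Theta$ is preserved. The vector $(\mathsf v_n,\dots,\mathsf v_0)$ decreases lexicographically and reaches zero, at which point $\mathsf a=\Theta$. ∎

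**Theorem 2 (Ackermannian capacity polygon).** *For all $n,u\ge1$, there is a replacement network with $n+10$ queues, $O(n+u)$ objects and actions, and an initial object $m$ such that $\Lambda_{\rm in}(m)=\Pi_{f_n(u)}$. For $u=n$, this convex polygon has more than $\mathrm{Ack}(n)$ vertices.*

*Proof.* The setup program increments $\mathsf a$ exactly $u$ times and then runs $\mathrm{Amp}_n$. Apply Lemma 2 and Theorem 1. The queues are the two ingress queues, the verifier, and $\mathsf a,\mathsf b,\mathsf r,\mathsf o,\mathsf e,\mathsf t,\mathsf v_0,\dots,\mathsf v_n$. ∎

For example, $n=4$ and $u=2$ give 14 queues, 94 actions and fewer than 100 objects. The polygon has more than $f_3(2048)$ vertices, which exceeds an exponential tower of 2048 twos.

The occupation program of these networks has polynomial size. The next result shows that auxiliary variables and nonlinear constraints cannot make a program of remotely similar size exact.

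**Corollary 1 (No short capacity formula).** *Take $u=n$ in Theorem 2. A linear program that projects onto $\Lambda_{\rm in}(m)$ needs at least $\log_2\mathrm{Ack}(n)$ inequalities. A first-order formula over $(\mathbb R,+,\times,\le)$ that defines this region needs length $\Omega(\log\log\mathrm{Ack}(n))$, even if arbitrary real constants count as single symbols. Neither size has a primitive recursive bound in $n$.*

*Proof.* A polyhedron with $\ell$ inequalities has at most $2^\ell$ nonempty faces. Distinct vertices of its projection have distinct faces as preimages. This proves the first claim.

A formula of length $\ell$ for the polygon gives one of length $O(\ell)$ for its extreme points. Treat the constants as additional free variables, ordered first. For $O(\ell)$ polynomials of degree $O(\ell)$ in $O(\ell)$ variables, there is a sign-invariant cylindrical algebraic decomposition with $2^{2^{O(\ell)}}$ cells [15, Chs. 5 and 11]. The formula defines a union of cells in the space of its free variables, and each cell has a connected or empty fiber over the actual constants. A finite set defined in this way therefore has at most $2^{2^{O(\ell)}}$ points. ∎

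Such formulas include semidefinite and polynomial programs, with or without 0–1 variables. The conclusion extends to descriptions of the full region $\Lambda_{\rm sfm}(\{m\})$ by setting the other coordinates to zero.

## IV. Backlog and Cost Lower Bounds

The polygon $\Pi_N$ is within $O(1/N)$ of the triangle $\lambda_1+\lambda_2\le2/3$, so Theorem 2 concerns exact descriptions. This section shows that the same construction has large effects at constant distance from the boundary. Throughout, $\bar Q$ and average penalties are measured from empty queues, with independent Bernoulli arrivals of rate $\lambda$ to stream 1 only.

### A. The Price of Throughput Optimality

Call a policy *throughput-optimal* if it is a single causal rule, not given $\lambda$, that is strongly stable for every $\lambda$ below capacity. It may randomize, estimate $\lambda$ online, and use unlimited computation.

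**Theorem 3 (Ackermannian backlog at constant slack).** *Take the replacement network of Theorem 2 with $u=n\ge2$, and let $N=\mathrm{Ack}(n)$. Throughput-optimal policies exist, and each has $\bar Q\ge N-1$ at $\lambda=0.6$, which is below 92% of capacity. Another rate-oblivious policy is stable for all $\lambda<5/8$ and has $\bar Q=n+O(1)$ at $\lambda=0.6$.*

*Proof.* The capacity is $c_N\ge c_8=17/26$, which gives the stated load.

Let $\pi_M$ be a policy that first builds a pool of at least $M$ jobs. It then uses frames of $3M+2$ slots and executes $\beta(M,0)$ whenever $2M+1$ requests are waiting at the start of a frame. This is a batch-service queue, strongly stable for $\lambda<c_M$. Hence $\pi_N$ is throughput-optimal. For $\pi_2$, exit the amplifier immediately, leaving $n+1$ follow-up jobs. Since $c_2=5/8>0.6$, this gives $\bar Q=n+O(1)$.

Now fix any throughput-optimal policy. On a path to which Lemma 1 applies with pool bound $M$, inequality (3) shows that the number of arrivals before $T$ is at most
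$$c_MT+2\|Q(T)\|_1+C.$$
If $\lambda>c_M$, the law of large numbers forces linear backlog growth on almost every such path. By Fatou's lemma, these paths have probability zero under a strongly stable policy.

Take $M=0$ and $\lambda=0.6>c_0$. It follows that $h$ is reached almost surely at rate $0.6$.

Next take $M=N-1$ and a rate $\lambda'\in(c_{N-1},c_N)$. At rate $\lambda'$, the event that $h$ is first reached with $\mathsf a<N$ has probability zero. This event is a countable union of finite-horizon events. Finite-horizon laws at any two Bernoulli rates in $(0,1)$ are mutually absolutely continuous, so the event also has probability zero at rate $0.6$.

At rate $0.6$, the policy therefore almost surely enters the steady block with pool $N$. From then on, $\mathsf a+\mathsf b+\mathsf r\ge N-1$ in every slot. Hence $\bar Q\ge N-1$. ∎

### B. Choosing an Object

We next show that comparing two initial objects can require deciding a halting problem with an Ackermannian time limit. A *two-counter machine* is deterministic and starts with zero counters. Its instructions increment a counter, branch on zero and otherwise decrement, or halt.

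We use the standard fact that no primitive recursive function of $(\mathcal M,n)$ separates machines $\mathcal M$ that halt within $\mathrm{Ack}(n)$ steps from machines that never halt. To recall the reason, a separator would yield, by self-reference, machines $\mathcal M_n$ that evaluate it on $(\mathcal M_n,n)$ and halt exactly when it answers "never". This evaluation takes time primitive recursive in $n$, hence less than $\mathrm{Ack}(n)$ for large $n$, a contradiction.

**Lemma 3 (Comparison gadget).** *Given $\mathcal M$ and $n\ge3$, put $W=\mathrm{Ack}(n)$. In time polynomial in $|\mathcal M|+n$, one can build a setup program of size $O(|\mathcal M|+n)$ with vertices $m,m'$ such that $N(m)$ and $N(m')$ are finite and positive, and:*

- *if $\mathcal M$ halts within $W$ steps, then $N(m)\ge2^WN(m')$;*
- *if $\mathcal M$ never halts, then $N(m')\ge2^WN(m)$.*

*Proof.* Let $\mathsf c_1,\mathsf c_2$ be the machine's counters. Add a space budget $\mathsf c_3$, a test budget $\mathsf d$, and a score $\mathsf z$. Write $[\mathsf c\to\mathsf c']$ for $\mathrm{loop}\{\mathrm{dec}(\mathsf c);\mathrm{inc}(\mathsf c');\mathrm{inc}(\mathsf z)\}$. Following [14], define
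$$\mathrm{test}_1=\mathrm{dec}(\mathsf d);\ [\mathsf c_2\to\mathsf c_1];\ [\mathsf c_3\to\mathsf c_2];\ [\mathsf c_2\to\mathsf c_3];\ [\mathsf c_1\to\mathsf c_2],$$
and obtain $\mathrm{test}_2$ by exchanging $\mathsf c_1$ and $\mathsf c_2$.

The test preserves $B=\mathsf c_1+\mathsf c_2+\mathsf c_3$. Its first two loops score at most $B$ minus the initial value of $\mathsf c_1$, and its last two score at most $B$. It scores $2B$ exactly when $\mathsf c_1$ is initially zero and all four loops are exhaustive. In that case it restores all three counters.

The program $S(\mathcal M)$ either skips directly to its end or runs three phases.

1. Raise a private counter $\mathsf a'$ to $n$ and apply a private copy of $\mathrm{Amp}_n$. Then run $\mathrm{loop}\{\mathrm{dec}(\mathsf a');\mathrm{inc}(\mathsf c_3);\mathrm{inc}(\mathsf d)\}$. This yields $\mathsf c_3=\mathsf d=B\le W$, and $B=W$ is possible.
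2. Follow the control graph of $\mathcal M$, choosing branches freely. An increment becomes $\mathrm{dec}(\mathsf c_3);\mathrm{inc}(\mathsf c_i)$. A decrement becomes $\mathrm{dec}(\mathsf c_i);\mathrm{inc}(\mathsf c_3)$. A zero branch becomes $\mathrm{test}_i$.
3. From the halt instruction, run $\mathrm{loop}\{\mathrm{dec}(\mathsf c_1);\mathrm{inc}(\mathsf c_3)\}$, then $\mathrm{loop}\{\mathrm{test}_1\}$, and finally $\mathrm{loop}\{\mathrm{dec}(\mathsf z);\mathrm{inc}(\mathsf a);\mathrm{inc}(\mathsf a)\}$.

At most $B$ tests occur, so the output is at most $4W^2$. If $\mathcal M$ halts within $W$ steps, a faithful simulation with $B=W$ attains $4W^2$ by spending the unused tests in phase 3. If $\mathcal M$ never halts, any run reaching phase 3 contains a test scoring less than $2B$. The output is then at most $4W^2-2$.

From $m$, run $S(\mathcal M);\mathrm{inc}(\mathsf a);\mathrm{Amp}_n$. From $m'$, run $S(\mathcal M_0);\mathrm{Amp}_n$, where $\mathcal M_0$ halts immediately. The two programs share no vertex except the exit. By Lemma 2, $N(m')=f_n(4W^2)$. In the first case of the statement, $N(m)=f_n(4W^2+1)$. In the second, $1\le N(m)\le f_n(4W^2-1)$. Finally, for $u\ge1$,
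$$f_n(u+1)\ge f_{n-1}(f_n(u))\ge f_2(f_n(u))\ge2^uf_n(u),$$
which gives both gaps. ∎

**Theorem 4 (Choosing an object is not primitive recursive).** *Fix a primitive recursive function $\rho$. Given a replacement network of size $\ell$ and two candidate initial objects, no algorithm with primitive recursive running time solves either of the following problems.*

*(a) Decide which object has the larger region $\Lambda_{\rm in}$, under the promise that one region strictly contains the other.*

*(b) Decide which object has the smaller optimal average penalty over stabilizing policies. This holds under the promises that penalties lie in $\{0,1\}$, the load is one half, the realization assumption holds with $L_x=0$, and the two optima differ by a factor of at least $\rho(\ell)$.*

*Proof.* Attach the steady block to the program of Lemma 3. Part (a) follows from Theorem 1 because $\Pi_N$ is strictly increasing in $N$.

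For (b), give every queue a memory-free *bypass* action that removes one job and generates nothing. Charge penalty 1 for every admission that is not part of a move, and 0 for everything else. Stream 1 now has capacity 1. Set $\lambda=1/2$.

To verify (1), let $q_{\max}$ be the largest entry of $q$. Every control serves at most one job, so $q\cdot\bar g(x)\le q_{\max}$. Bypass an initially longest queue for $\min(H,q_{\max})$ slots and then idle. This earns
$$q_{\max}\min(H,q_{\max})\ge Hq_{\max}-H^2$$
at penalty at most $H$. Thus (1) holds with $H_x=1$, $L_x=0$, $C_{H,x}=H^2$ and $D_{H,x}=H$.

We claim that the optimal penalty from an object with maximal output $N\ge1$ is $1/(4N+2)$. Bypasses only lower counters, so the executed program edges still form a run. No turn can be completed because stream 2 is empty. Each open thus enables at most $2N$ free admissions, and the total penalty is at least $D_1(T)/(2N+1)$. Stability gives $\mathbb ED_1(T_i)/T_i\to1/2$ along a subsequence, which proves the lower bound. Policy $\pi_N$ from the proof of Theorem 3 attains it, since $1/2<c_N$.

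By Lemma 3, the two optimal penalties differ by a factor of at least $2^{W-1}$, and their order decides the halting promise problem. Increasing $n$ preserves that promise. We may therefore take $n\ge|\mathcal M|$ and above a constant depending on $\rho$, so that $2^{W-1}\ge\rho(\ell)$. ∎

The networks in part (b) satisfy both standing assumptions of [1, Theorems 3 and 4]. The additive penalty guarantee there thus has no multiplicative counterpart that also selects the initial object in primitive recursive time.

## V. Unrestricted Retention

This section removes forced replacement. The controller may now keep its old object and repeat an action, so the preceding counter simulation no longer applies. Random generation still gives a lower bound, through the familiar device of letting chance act as an opponent [16].

**Theorem 5 (Inapproximability with unrestricted retention).** *Fix an integer $K\ge2$. Consider single-node SFMSNs with one ingress queue, a one-object memory, unrestricted retention, random generation, and a given initial object. It is PSPACE-hard to decide whether the largest ingress rate in $\Lambda_{\rm sfm}$ is $1$ or $1/K$, even when $\Lambda_{\rm occ}$ allows rate $1$ in both cases.*

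*Proof.* We reduce from the truth of a quantified Boolean formula with variables $u_1,\dots,u_n$ and nonempty clauses $C_1,\dots,C_k$, which is PSPACE-complete [17]. By adding tautological clauses, assume that every literal occurs.

Create a queue for each literal, a ticket queue for each universal variable, and a chain of $K-1$ memory-free verifier stages. Unless stated otherwise, a served ingress, ticket or literal job enters this chain. A memory-free admission is always available. The initial object is $m_1$, and the tied actions are as follows.

- If $u_i$ is existential, an admission under $m_i$ generates $m_\ell$ for a literal $\ell$ of $u_i$ chosen by the controller.
- If $u_i$ is universal, an admission under $m_i$ creates ticket $i$ and generates $m_i'$. Serving ticket $i$ under $m_i'$ generates $m_\ell$ for an independent, uniformly random literal $\ell$ of $u_i$.
- For a literal $\ell$ of $u_i$, an admission under $m_\ell$ creates a job in queue $\ell$ and generates $m_{i+1}$.
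- Under $m_{n+j}$, serving a job from any queue $\ell\in C_j$ generates $m_{n+j+1}$.
- Under $m^*=m_{n+k+1}$, an admitted request leaves directly.

When queue contents are ignored, $m^*$ is reachable. Hence $\Lambda_{\rm occ}$ allows rate 1. The memory-free actions stabilize every rate below $1/K$.

Suppose the formula is true. Follow a winning existential strategy, accept each random literal, and keep each $m_\ell$ long enough to stock $k$ jobs in queue $\ell$. Every clause can then be passed, so $m^*$ is reached after a bounded number of services. Keeping $m^*$ stabilizes every rate below 1.

Suppose the formula is false. Fix a stabilizable arrival vector and run a stabilizing policy from empty queues. We show that with positive probability $m^*$ is never resident. If a ticket or literal queue has exogenous arrivals, this event has probability one, because those queues can never be served after $m^*$ becomes resident.

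Otherwise, fix a winning universal strategy. Generation is acyclic and the memory holds one object, so a resident object that is dropped never returns. When $m_i'$ becomes resident, there are finitely many tickets $i$, and no more can be created. With positive conditional probability, every draw at this level gives the literal prescribed by the strategy. By induction on $i$, this happens at all visited levels with positive probability. On that event, the resident literal objects follow a play of the strategy, and only their queues receive literal jobs. Either the play remains incomplete or some clause cannot be passed.

On paths that avoid $m^*$, each departed ingress request has used at least $K$ slots. If the ingress rate exceeded $1/K$, the martingale law of large numbers would give linear backlog growth with positive probability, contradicting stability. Every stabilizable vector thus has ingress rate at most $1/K$, and so does every limit of such vectors. ∎

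## VI. Conclusion

With a preloaded object and forced replacement, a single-server SFMSN can have a capacity region that no real-algebraic formula of primitive recursive size describes. In the same setting, rate-oblivious throughput optimality can require Ackermannian backlog at constant slack. Choosing the cheaper initial object is not primitive recursive even under the realization assumption. With unrestricted retention and random generation, constant-factor approximation of capacity is PSPACE-hard.

These results limit extensions of [1] without contradicting its conditional theorems. All our constructions use an initial object that cannot be regenerated. They leave room for better guarantees when memory can always be rebuilt from an empty cache.

## References

[1] Z. Zhang, S. Tang, and T. Lan, "Augmented backpressure for decentralized management of agentic networks," arXiv:2608.00914, 2026.

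[2] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Automatic Control*, vol. 37, no. 12, 1992.

[3] J. G. Dai and W. Lin, "Maximum pressure policies in stochastic processing networks," *Operations Research*, vol. 53, no. 2, 2005.

[4] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[5] S. Bhambay, T. Vasantam, and N. Walton, "Markov decision processing networks," arXiv:2509.24541, 2025.

[6] E. W. Mayr and A. R. Meyer, "The complexity of the finite containment problem for Petri nets," *J. ACM*, vol. 28, no. 3, 1981.

[7] C. H. Papadimitriou and J. N. Tsitsiklis, "The complexity of optimal queuing network control," *Mathematics of Operations Research*, vol. 24, no. 2, 1999.

[8] D. Gamarnik and D. Katz, "On deciding stability of multiclass queueing networks under buffer priority scheduling policies," *Annals of Applied Probability*, vol. 19, no. 5, 2009.

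[9] D. Shah, D. N. C. Tse, and J. N. Tsitsiklis, "Hardness of low delay network scheduling," *IEEE Trans. Information Theory*, vol. 57, no. 12, 2011.

[10] A. Valse, M. Samani, and A. Jannesari, "Prefix-cache thrashing: Stability limits and admission control in LLM agent serving," arXiv:2612.29390, 2026.

[11] Q. Kang et al., "Learning what to remember: Observability-safe memory retention via constrained optimization for long-horizon language agents," arXiv:2606.10616, 2026.

[12] P. Jančar, "Nonprimitive recursive complexity and undecidability for Petri net equivalences," *Theoretical Computer Science*, vol. 256, 2001.

[13] Ph. Schnoebelen, "Revisiting Ackermann-hardness for lossy counter machines and reset Petri nets," in *Proc. MFCS*, 2010.

[14] S. Lasota, "Improved Ackermannian lower bound for the Petri nets reachability problem," in *Proc. STACS*, 2022.

[15] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

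[16] C. H. Papadimitriou, "Games against nature," *J. Computer and System Sciences*, vol. 31, no. 2, 1985.

[17] L. J. Stockmeyer and A. R. Meyer, "Word problems requiring exponential time," in *Proc. STOC*, 1973.
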